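\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,latexsym}
\newtheorem{theo}{Theorem}
\newtheorem{coro}{Corollary}
\newtheorem{lemm}{Lemma}
\newtheorem{prop}{Proposition}
\newcommand{\CQFD}{\mbox{}\nolinebreak\hfill\rule{2mm}{2mm}\medbreak\par}
\newcommand{\PP}{{\mathbb P}}
\newcommand{\EE}{{\mathbb E}}
\newcommand{\F}{{\mathcal F}}
\newcommand{\hf}{{\textstyle\frac12}}
\newcommand{\ind}{{\mathbf 1}}
\DeclareMathOperator*{\esssup}{ess\,sup}
\numberwithin{equation}{section}

\begin{document}
\title{Ties and dependence in an extension of bivariate FGM copulas}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent The Amblard--Girard extension of the Farlie-Gumbel-Morgenstern family
reaches high positive dependence by placing mass on the diagonal. We determine
how much mass is needed. For Lipschitz generating functions and a given
probability of a tie $p=\PP(U=V)$, the distance $|U-V|$ is shown to be
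stochastically smallest for an explicit ordinal sum. This yields the sharp bounds
$\rho\leq 1-(1-p)^3/4$ for Spearman's Rho and $\tau\leq 1-(1-p)^2/2$ for Kendall's Tau.
Conversely, within the same family, $\rho\geq p^3$ under positive quadrant
dependence, $\rho\geq p^2$ if the copula is left tail decreasing or right tail
increasing, and $\rho\geq p$ if it is both. In the last two cases, the exact
range of $(p,\rho)$ is obtained.
\end{abstract}

\section{Introduction}

\noindent Let $(U,V)$ be a random pair whose margins are uniform on $I:=[0,1]$.
Its cumulative distribution function (cdf) $C$ is called a copula. Basic examples are
$\Pi(u,v)=uv$ and $M(u,v)=\min(u,v)$, see~\cite{NELSEN} for background.
The Farlie-Gumbel-Morgenstern (FGM) copulas $uv+\theta u(1-u)v(1-v)$,
$|\theta|\leq1$, are simple perturbations of $\Pi$, whose
Spearman's Rho does not exceed $1/3$. They belong to the Sarmanov family
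\begin{equation}
\label{eqSar}
C(u,v)=uv+\theta\phi(u)\psi(v),
\end{equation}
in which the best upper bounds on Spearman's Rho and Kendall's Tau are
$\rho\leq 3/4$ and $\tau\leq 1/2$. We refer to~\cite{AG02} for the case $\phi=\psi$,
to~\cite{SHU} for the general case, and to~\cite{BW} for a recent proof based on a
stochastic representation.

Amblard and Girard~\cite{AG09} removed this limitation by considering
\begin{equation}
\label{eqAG}
C_{\theta,\phi}(u,v)=uv+\theta(\max(u,v))\phi(u)\phi(v),
\end{equation}
with continuously differentiable functions $\theta$ and $\phi$.
Here, $\rho$ can be arbitrarily close to $1$. They also proved that a
non-constant $\theta$ creates a singular component, so that ties
occur with the positive probability
$$
p:=\PP(U=V)=-\int_0^1\theta'(u)\phi^2(u)\,du .
$$
The choice $\phi(u)=u$ leads to the lower semilinear copulas of~\cite{DUR,DKMS}.
For this sub-family, a formula for $p$ can be found in~\cite{MT}, and the
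exact regions between $\rho$, $\tau$ and Spearman's footrule are
established in~\cite{FLS}. General copulas with a prescribed singular
component are constructed in~\cite{DFT}.

In this paper, we ask how many ties the model~(\ref{eqAG}) must produce
in order to reach a given level of dependence. The answer tells, in particular, whether the
model can describe strongly dependent data in which ties are rare.
For arbitrary copulas there is no such constraint, as Gaussian copulas show.
For~(\ref{eqAG}), to the best of our knowledge, only the case $p=0$ was known,
through the above results on~(\ref{eqSar}). We prove that, for every $p$,
$$
\rho\leq 1-\frac{(1-p)^3}{4}\quad\mbox{and}\quad \tau\leq 1-\frac{(1-p)^2}{2}.
$$
For instance, $\rho=0.9$ requires more than $26\%$ of ties. These bounds are derived
from an inequality on the whole distribution of $|U-V|$, which needs no
assumption on the sign or on the shape of the generating functions. We only suppose
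them to be Lipschitz, and in this setting the bounds are attained.

Section~\ref{secdef} fixes the setting. The upper bounds are proved in
Section~\ref{secmeas}, and lower bounds on $\rho$ under three concepts of
positive dependence in Section~\ref{secdep}. Sharpness is discussed in
Section~\ref{secex}, where it is also seen that the constraint disappears as soon as
a second term is added to the model. The lemmas are gathered in the appendix.

\section{Setting and basic properties}
\label{secdef}

Let $\F$ be the set of copulas which can be written
\begin{equation}
\label{defcop}
C(u,v)=uv+\phi(\min(u,v))\,\psi(\max(u,v)),
\end{equation}
where $\phi,\psi:I\to{\mathbb R}$ are Lipschitz and $\phi(0)=\psi(1)=0$.
Every copula~(\ref{eqAG}) with $\theta$ and $\phi$ continuously differentiable
on $I$ is in $\F$, with $\psi=\theta\phi$. Introduce
$$
w=\phi'\psi-\phi\psi',\qquad \Phi(v)=\int_0^v\phi,\qquad \Psi(u)=\int_u^1\psi .
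$$
The following statement is the Lipschitz version of Theorem~1 and Proposition~1
in~\cite{AG09}.

\begin{prop}
\label{propcop}
The function~(\ref{defcop}) is a copula if and only if
\begin{itemize}
\item[(a)] $\phi'(u)\psi'(v)\geq-1$ for almost all $(u,v)$ with $u<v$,
\item[(b)] $w\geq0$ almost everywhere.
\end{itemize}
In this case, $(U,V)$ has density $1+\phi'(\min(u,v))\psi'(\max(u,v))$ off the
diagonal, and $\PP(U=V\leq u)=\int_0^u w$. In particular, $w\leq 1$ almost everywhere and
\begin{equation}
\label{eqp}
p=\int_0^1w=2\int_0^1\phi'\psi=-2\int_0^1\phi\psi'.
\end{equation}
\end{prop}
\noindent{\bf Proof:} For $u\leq v$, the integral of the announced density over
$[0,u]\times[0,v]$ is
$$
uv+2\int_0^u\phi\psi'+\phi(u)(\psi(v)-\psi(u))=C(u,v)-\int_0^uw .
$$
Thus $C$ is the cdf of the sum of two mutually singular signed measures, and this sum has uniform
margins. It is a probability measure if and only if both are non-negative, which is (a) and (b).
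The diagonal part is then dominated by the uniform margin, whence $w\leq1$.
Finally,~(\ref{eqp}) follows from $\int_0^1(\phi\psi)'=0$.
\CQFD

Two invariances will be useful. First, $(\kappa\phi,\psi/\kappa)$ generates the
same copula as $(\phi,\psi)$ for all $\kappa\neq0$. Second, the \emph{reflected pair}
$(\psi(1-\cdot),\phi(1-\cdot))$ generates the copula of $(1-U,1-V)$, and changes $w$ into
$w(1-\cdot)$.

In the Sarmanov case, it is classical to normalize the generators by their extreme
slopes, see~\cite{BW}. Since (a) only involves $u<v$, running extremes are needed here.
Let $\varepsilon=1/(1+\|\phi'\|_\infty+\|\psi'\|_\infty)$ and
$$
L_\pm(v)=\max\Big(\varepsilon,\,\esssup_{[0,v]}(\pm\phi')\Big),\qquad
R_\pm(v)=\max\Big(\varepsilon,\,\esssup_{[v,1]}(\mp\psi')\Big),
$$
with $L_\pm(0)=R_\pm(1)=\varepsilon$. The functions $L_\pm$ are non-decreasing and
left-continuous. From (a) and the choice of $\varepsilon$,
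\begin{equation}
\label{eqLR}
L_+R_+\leq1\quad\mbox{and}\quad L_-R_-\leq 1\quad\mbox{on } I.
\end{equation}
Considering left difference quotients of $\phi$ and right difference quotients of
$\psi$, we get
\begin{equation}
\label{eqslope}
\phi'\leq L_+\quad\mbox{and}\quad -\psi'\leq 1/L_+\quad\mbox{almost everywhere.}
\end{equation}

Finally, for $0<a\leq1/2$, let $C_a\in\F$ be the copula generated by
\begin{equation}
\label{eqCa}
\phi(u)=\min\Big(u,\frac{1-a}{a}(1-u)\Big),\qquad
\psi(v)=\min\Big(\frac{1-a}{a}\,v,1-v\Big),
\end{equation}
and let $C_0=M$, generated by $\phi(u)=u$ and $\psi(v)=1-v$.
The copula $C_a$ is the ordinal sum of $\Pi$, $M$ and $\Pi$. It spreads a mass $a$
uniformly on each of the squares $[0,a]^2$ and $[1-a,1]^2$, and the remaining mass
$p=1-2a$ on the diagonal segment joining them.

\section{Measures of association}
\label{secmeas}

In the sequel, $z^+=\max(z,0)$ and $z^-=\max(-z,0)$.

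\subsection{Distance to the diagonal}

Our main result is that, among the copulas of $\F$ with a given probability of a tie,
$C_a$ minimizes $|U-V|$ in the usual stochastic order.

\begin{theo}
\label{theomain}
Let $(U,V)$ have copula $C\in\F$ with $p<1$, and let $a=(1-p)/2$. Then,
\begin{equation}
\label{eqmain}
\PP(|U-V|>h)\geq 2a\left(1-\frac ha\right)^2\quad\mbox{for all } h\in[0,a].
\end{equation}
If $C=C_a$, equality holds for all $h\in[0,a]$. Conversely, equality at $h=a$
implies $C=C_a$.
\end{theo}
\noindent{\bf Proof:} Inequality~(\ref{eqmain}) is trivial for $h\in\{0,a\}$.
In the first three steps, we fix $0<h<a$ and set
$$
t=h/a,\qquad \gamma=(1-t^2)/2,\qquad D=t^2(\hf-a)^2=(t/2-h)^2 .
$$
1. From Proposition~\ref{propcop},
\begin{equation}
\label{eqJ}
\PP(|U-V|>h)=(1-h)^2-2J,\quad\mbox{where}\quad J=\int_0^{1-h}\phi'(u)\psi(u+h)\,du .
\end{equation}
Cutting the integral at $\hf-h$ and $\hf$, and integrating the first piece by parts,
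we obtain $J=J_1+J_2+J_3$ with
\begin{gather*}
J_1=-\int_h^{1/2}\phi(v-h)\psi'(v)\,dv,\qquad
J_2=\int_{1/2}^{1-h}\phi'(u)\psi(u+h)\,du,\\
J_3=\phi(\hf-h)\psi(\hf)+\int_{1/2-h}^{1/2}\phi'(u)\psi(u+h)\,du .
\end{gather*}
2. Define the normalized generators
$$
\bar\phi=\frac{\phi^+}{L_+(\hf)}+\frac{\phi^-}{L_-(\hf)}\ \mbox{ on }[0,\hf],\qquad
\bar\psi=\frac{\psi^+}{R_+(\hf)}+\frac{\psi^-}{R_-(\hf)}\ \mbox{ on }[\hf,1],
$$
which satisfy $0\leq\bar\phi(u)\leq u$ and $0\leq\bar\psi(v)\leq1-v$. Let
$x=\bar\phi(\hf)$, $y=\bar\psi(\hf)$, $b=\phi(\hf)\psi(\hf)$ and
$$
F_1=\int_0^h\max\big(\bar\phi(\hf-r),h-r\big)dr,\qquad
F_2=\int_0^h\max\big(\bar\psi(\hf+r),h-r\big)dr .
$$
Let also $\eta(z)=0$ for $z\leq h$ and
$$
\eta(z)=\frac12\Big(1-\frac hz\Big)^2-\frac12\Big[\Big(t-\frac hz\Big)^+\Big]^2
\quad\mbox{for } z>h.
$$
None of these quantities is modified when $(\phi,\psi)$ is changed into $(-\phi,-\psi)$.
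Passing to the reflected pair exchanges $(J_1,F_1,x)$ with $(J_2,F_2,y)$. It preserves
$b$ and, by an integration by parts, $J_3$.\\
3. Lemma~\ref{lemhalf} in the appendix, applied to $(\phi,\psi)$ and to the reflected pair,
gives
$$
J_1+J_2\leq\gamma p+h(1-h)+D-F_1-F_2-b(\eta(x)+\eta(y)),
$$
while Lemma~\ref{lemcross} states that
$$
J_3\leq D-h^2/2+F_1+F_2+b(\eta(x)+\eta(y)).
$$
Adding up, $J\leq\gamma p+t^2/2+(1-2t)h+h^2/2$. In view of~(\ref{eqJ}), of $1-p=2a$
and of $h=at$,
$$
\PP(|U-V|>h)\geq(1-t^2)(1-p)-4(1-t)h=2a(1-t)^2,
$$
which is~(\ref{eqmain}).\\
4. Equality for $C_a$ is clear from the description of its mass. Conversely, suppose
$\PP(|U-V|>a)=0$. Then $\phi'(u)\psi'(v)=-1$ almost everywhere on each rectangle
$[0,r]\times[r+a,1]$, $0<r<1-a$, so that both factors are constant there. After rescaling,
$\phi(u)=u$ on $[0,1-a]$ and $\psi(v)=1-v$ on $[a,1]$. Hence $w=1$ on $(a,1-a)$, and
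$p=1-2a$ forces $w=0$ almost everywhere outside. This means that $\psi(v)/v$ is constant on
$(0,a]$ and that $\phi(u)/(1-u)$ is constant on $[1-a,1)$. By continuity,
$\phi$ and $\psi$ are given by~(\ref{eqCa}).
\CQFD

\noindent Theorem~\ref{theomain} entails $\PP(0<|U-V|\leq h)\leq 4h$ for all $C\in\F$
and $h>0$. Mass can thus be put on the diagonal, but it cannot accumulate next to it.

\subsection{Spearman's Rho and Kendall's Tau}

Recall from~\cite{NELSEN}, Section~5.1, that
$$
\rho=12\iint_{I^2}(C-\Pi)=1-6\,\EE(U-V)^2,\qquad
\tau=1-4\iint_{I^2}\partial_1C\;\partial_2C,
$$
and that Spearman's footrule is $\rho_{\rm F}=1-3\,\EE|U-V|$. The expression of $\rho$ below
appears in the proof of Proposition~2 in~\cite{AG09}.

\begin{prop}
\label{proptau}
For all $C\in\F$,
$$
\rho=24\int_0^1\Phi\psi=24\int_0^1\phi\Psi\quad\mbox{and}\quad
\tau=\frac23\,\rho+2\int_0^1\phi\psi w .
$$
\end{prop}
\noindent{\bf Proof:} By symmetry, $\rho=24\iint_{u<v}\phi(u)\psi(v)\,du\,dv$, which gives the first
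two formulas. For $u<v$,
$$
\partial_1C\;\partial_2C=uv+u\phi'(u)\psi(v)+v\phi(u)\psi'(v)+(\phi\phi')(u)(\psi\psi')(v).
$$
Integrating by parts, the integrals of these four terms over $\{u<v\}$ are
$$
\frac18,\qquad\int_0^1(v\phi-\Phi)\psi\,dv,\qquad-\int_0^1(v\phi+\Phi)\psi\,dv,\qquad
\frac12\int_0^1\phi^2\psi\psi' .
$$
Since $\int_0^1(\phi^2\psi^2)'=0$, the last one equals $-\frac14\int_0^1\phi\psi w$.
The sum of the four is $(1-\tau)/8$, whence the result.
\CQFD

\begin{coro}
\label{coroup}
For all $C\in\F$,
$$
\rho\leq1-\frac{(1-p)^3}{4},\qquad \tau\leq1-\frac{(1-p)^2}{2},\qquad
\rho_{\rm F}\leq1-\frac{(1-p)^2}{2}.
$$
Each of these bounds is attained if and only if $C=C_a$ with $a=(1-p)/2$.
\end{coro}
\noindent{\bf Proof:} If $p=1$, then $C=M=C_0$. Otherwise, integrating~(\ref{eqmain}) yields
$\EE|U-V|\geq2a^2/3$ and $\EE(U-V)^2\geq a^3/3$, that is $\rho_{\rm F}\leq1-2a^2$ and
$\rho\leq1-2a^3$. Both are equalities for $C_a$. Conversely, either equality requires
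$\PP(|U-V|>a)=0$, and thus $C=C_a$.

Next, $C(u,u)\leq u$ means $\phi(u)\psi(u)\leq u(1-u)$. Since $0\leq w\leq1$ and
$\int_0^1w=1-2a$,
$$
\int_0^1\phi\psi w\leq\int_0^1u(1-u)w(u)\,du\leq\int_a^{1-a}u(1-u)\,du
=\frac16-a^2+\frac23a^3,
$$
with equality for $C_a$. Proposition~\ref{proptau} and the bound on $\rho$ then give
$\tau\leq1-2a^2$, with equality if and only if $C=C_a$.
\CQFD

\noindent For $\rho\geq3/4$, the smallest probability of a tie in $\F$ is therefore
$1-(4(1-\rho))^{1/3}$. Some rounded values are:
\begin{center}
\begin{tabular}{l|ccccc}
$\rho$ & 0.75 & 0.80 & 0.90 & 0.95 & 0.99\\ \hline
smallest $p$ & 0 & 0.072 & 0.263 & 0.415 & 0.658
\end{tabular}
\end{center}

\section{Concepts of positive dependence}
\label{secdep}

We now turn to the converse question: how much correlation is forced by the ties?
The answer depends on the type of positive dependence. Following~\cite{NELSEN},
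Section~5.2, a symmetric copula $C$ is
\begin{itemize}
\item Positively Quadrant Dependent (PQD) when $C\geq\Pi$,
\item Left Tail Decreasing (LTD) when $C(u,v)/u$ is non-increasing in $u$ for each $v$,
\item Right Tail Increasing (RTI) when $(v-C(u,v))/(1-u)$ is non-increasing in $u$ for each $v$.
\end{itemize}
Each of the last two properties implies the first one, and they are exchanged by reflection.

\begin{theo}
\label{theolow}
Let $C\in\F$.
\begin{itemize}
\item[(i)] If $C$ is PQD, then $\rho\geq p^3$.
\item[(ii)] If $C$ is LTD or RTI, then $\rho\geq p^2$.
\item[(iii)] If $C$ is LTD and RTI, then $\rho\geq p$.
\end{itemize}
\end{theo}
\noindent{\bf Proof:} We may suppose $C\neq\Pi$ and use the non-negative generators given by
Lemma~\ref{lemsign}.

(i): Write $L=L_+$ and consider the functions
$$
X=\phi/L\geq0,\qquad Y=L\psi\geq0,\qquad \alpha=\phi'/L,\qquad\beta=-L\psi'.
$$
From~(\ref{eqslope}), $\alpha\leq1$ and $\beta\leq1$, so that $0\leq w=\alpha Y+\beta X\leq X+Y$.
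Besides, $\phi'\leq L(v)$ on $[0,v]$. This implies $X(v)\leq v$ and
$\phi(v-r)\geq\phi(v)-L(v)r$ for $0\leq r\leq X(v)$, whence $\Phi\geq\phi^2/(2L)$. Similarly,
$\psi'\geq-1/L(v)$ on $[v,1]$ by~(\ref{eqLR}), whence $\Psi\geq L\psi^2/2$.
Proposition~\ref{proptau} now gives
\begin{equation}
\label{eqXY}
\rho=12\int_0^1(\Phi\psi+\phi\Psi)\geq6\int_0^1XY(X+Y).
\end{equation}
The function $E(v,\ell)=\ell^{-2}\phi^3(v)\psi(v)-\ell^2\phi(v)\psi^3(v)$ vanishes for
$v\in\{0,1\}$ and is non-increasing in $\ell$. By Lemma~\ref{lemchain},
$$
S(v):=\partial_1E(v,L(v))=\big[\alpha Y(3X^2-Y^2)+\beta X(3Y^2-X^2)\big](v)
$$
has a non-negative integral over $I$. Moreover,
$$
(X+Y)^2w+S=2XY\big[\alpha(2X+Y)+\beta(X+2Y)\big]\leq6XY(X+Y).
$$
Together with~(\ref{eqXY}) and Jensen's inequality, this shows that
$$
\rho\geq\int_0^1(X+Y)^2w\geq\int_0^1w^3\geq p^3 .
$$

(ii): By reflection, assume that $C$ is LTD. Then $\phi(u)/u$ is non-increasing, with a
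finite and positive limit at $0$, which can be taken equal to $1$ by rescaling. Thus
$L_+\geq1$ on $(0,1]$, and $\psi'\geq-1$ by~(\ref{eqslope}). There is a probability measure
$\mu$ on $(0,1]$ such that $\phi(u)=\int u\ind_{\{u<r\}}\,\mu(dr)$ for $u<1$.
From~(\ref{eqp}) and Proposition~\ref{proptau}, $p=\int p_r\,\mu(dr)$ and
$\rho=\int\rho_r\,\mu(dr)$, where
\begin{equation}
\label{eqr}
p_r=2\int_0^r\psi-2r\psi(r),\qquad \rho_r=12\int_0^1\min(v,r)^2\psi(v)\,dv .
\end{equation}
Let $m=\min(r,\sqrt p)$. Since $\psi\geq0$, and $12v^2\geq4p$ for $v\geq\sqrt p$,
\begin{eqnarray*}
\rho_r-2p\,p_r&\geq&4pr\psi(r)+\int_0^m(12v^2-4p)\psi(v)\,dv\\
&=&\big[4pr\psi(r)+4m(m^2-p)\psi(m)\big]+\int_0^m4v(p-v^2)\psi'(v)\,dv .
\end{eqnarray*}
The bracket is non-negative, whether $m=r$ or $m=\sqrt p$. The last integral is at least
$-\int_0^{\sqrt p}4v(p-v^2)\,dv=-p^2$. Integrating with respect to $\mu$ yields
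$\rho-2p^2\geq-p^2$.

(iii): It suffices to prove $\rho_r\geq p_r$ in~(\ref{eqr}). Now $\psi(v)/(1-v)$ is bounded and
non-decreasing, so that $\psi(v)=\int(1-v)\ind_{\{v>s\}}\,\nu(ds)$ for $v>0$, where $\nu$ is a
finite measure on $[0,1)$. By linearity, we may put $\psi(v)=(1-v)\ind_{\{v>s\}}$
in~(\ref{eqr}). If $s\geq r$, then $p_r=0\leq\rho_r$. If $s<r$, then, with $\bar r=1-r$,
$$
p_r=1-(2s-s^2)-(2\bar r-\bar r^2),\qquad
\rho_r=1-(4s^3-3s^4)-(4\bar r^3-3\bar r^4),
$$
and $\rho_r-p_r=s(1-s)^2(2+3s)+\bar r(1-\bar r)^2(2+3\bar r)\geq0$.
\CQFD

\section{Extremal sub-families and examples}
\label{secex}

\subsection{The LTD and RTI cases}

\noindent{\bf Examples}

1. For $0\leq a\leq1/2$ and $\kappa\in I$, the copula $\kappa C_a+(1-\kappa)\Pi$ belongs to
$\F$. It is concave in each variable, and therefore both LTD and RTI. One has
$p=\kappa(1-2a)$ and $\rho=\kappa(1-2a^3)$.

2. For $0<e\leq1$ and $\kappa\in I$, let $\phi(u)=u$ and $\psi(v)=\kappa(e-v)^+$. The resulting copula is LTD,
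with $p=\kappa e^2$ and $\rho=\kappa e^4$. The case $\kappa=1$ is taken from~\cite{MT}, Example~3.3,
and is also extremal for several inequalities in~\cite{FLS}.

\medskip
\noindent These two sub-families fill the regions left by our bounds.

\begin{prop}
\label{propregion}
The set of values of $(p,\rho)$ over the LTD copulas of $\F$ is
$$
\{(p,\rho)\in I^2:\ p^2\leq\rho\leq1-(1-p)^3/4\},
$$
and the same holds for the RTI copulas of $\F$. Over the copulas of $\F$ which are both LTD and RTI, it is
$$
\{(p,\rho)\in I^2:\ p\leq\rho\leq1-(1-p)^3/4\}.
$$
\end{prop}
\noindent{\bf Proof:} No other value is possible, by Corollary~\ref{coroup} and
Theorem~\ref{theolow}. The origin is reached by $\Pi$. Let $(p,\rho)\neq(0,0)$ be in the second set.
The function $\kappa\mapsto\rho/\kappa-1+(1-p/\kappa)^3/4$ is non-negative at $\kappa=\rho$ and
non-positive at $\kappa=1$. It vanishes at some $\kappa\in[\rho,1]$, and Example~1 with
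$a=(1-p/\kappa)/2$ reaches $(p,\rho)$. If $0<p^2\leq\rho\leq p$, use Example~2 with
$e^2=\rho/p$ and $\kappa=p^2/\rho$, or its reflection in the RTI case.
\CQFD

\noindent{\bf Remark.} The sharpness of the bounds is not due to the use of Lipschitz
generators. For $0<a<1/2$, round off the corners of the two functions~(\ref{eqCa}) on small
intervals, keeping them concave. Then $\phi'\leq1$, $\psi'\geq-1$, and $\phi'(u)<0<\psi'(v)$ only
occurs for $v<1/2<u$, so that (a) holds. Condition (b) follows from concavity, since $\phi(u)=u$ on
$[0,1/2]$ and $\psi(v)=1-v$ on $[1/2,1]$. In Example~2 with $e<1$, replace $(e-v)^+$ by
$\min(Nv,(e-v)^+)$ with $N$ large, and round off the two corners. In both cases
$\theta=\psi/\phi$ is continuously differentiable on $I$, and $p$, $\rho$ and $\tau$ are modified by an
arbitrarily small amount, by~(\ref{eqp}) and Proposition~\ref{proptau}. The values taken in
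Examples~1 and~2 are thus limits of values taken in the original family~(\ref{eqAG}).

\subsection{The PQD case}

3. Let $n\geq1$ be an integer and $N\geq1$. Set $\phi'=N^k$ and $\psi'=-N^{-k}$ on
$I_k=(k/n,(k+1)/n)$, for $k=0,\dots,n-1$. Conditions (a) and (b) are clear, and the copula is
PQD. As $N\to\infty$, uniformly in $u\in I_k$,
$$
N^{-k}\phi(u)\to u-k/n,\qquad N^k\psi(u)\to(k+1)/n-u .
$$
Consequently $w\to1/n$. For $u<v$, the product $\phi(u)\psi(v)$ tends to
$(u-k/n)((k+1)/n-v)$ if $u$ and $v$ lie in the same $I_k$, and to $0$ if they lie in different ones.
Hence
$$
(p,\rho)\to(1/n,1/n^3).
$$
The bound $\rho\geq p^3$ is therefore sharp in the limit at each point $p=1/n$. In particular, neither its
exponent nor its constant can be improved. We have not determined the exact lower boundary
of the PQD region between these points.

\subsection{A model with two terms}

4. Theorem~\ref{theomain} depends on the presence of a single product in~(\ref{defcop}).
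For $k>0$, consider the symmetric function given for $u\leq v$ by
$$
C(u,v)=uv+u(1-v)-\frac{\sinh(ku)\sinh(k(1-v))}{k\sinh k}.
$$
Apply the computation of Proposition~\ref{propcop} to each of the last two terms. Their functions $w$
are equal to $1$ and $-1$, so that the diagonal parts cancel. Thus $C$ is an absolutely
continuous copula. Its density, equal to $k\cosh(ku)\cosh(k(1-v))/\sinh k$ for $u<v$, is the classical
resolvent kernel of reflected Brownian motion, normalized to have uniform margins.
Since $0\leq M-C\leq1/(2k)$, one has $\rho\geq1-6/k$ whereas $p=0$.
With two terms, arbitrarily high dependence is available without any tie.

\section*{Appendix: Auxiliary lemmas}
\setcounter{equation}{0}
\renewcommand{\theequation}{A.\arabic{equation}}

In the whole appendix, $C\in\F$ and $L=L_+$. The first lemma is an elementary chain rule along the graph of $L$,
which may have jumps. For $\varepsilon<\ell<L(1)$, let $v_\ell=\max\{v\in I:\ L(v)\leq\ell\}$.

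\begin{lemm}
\label{lemchain}
Let $0<s\leq1$ and let $E$ be Lipschitz on $[0,s]\times[\varepsilon,L(s)]$. Assume that
$\partial_1E(v,\cdot)$ exists and is continuous for almost every $v$, and that
$\partial_2E(\cdot,\ell)$ exists and is continuous for almost every $\ell$. Then,
$$
E(s,L(s))-E(0,\varepsilon)=\int_0^s\partial_1E(v,L(v))\,dv
+\int_\varepsilon^{L(s)}\partial_2E(v_\ell,\ell)\,d\ell .
$$
\end{lemm}
\noindent{\bf Proof:} With $s_k=ks/n$, the left-hand side is equal to
$$
\sum_{k=0}^{n-1}\int_{s_k}^{s_{k+1}}\partial_1E(v,L(s_k))\,dv
+\sum_{k=0}^{n-1}\int_{L(s_k)}^{L(s_{k+1})}\partial_2E(s_{k+1},\ell)\,d\ell .
$$
The function $L$ is left-continuous, and $L(s_k)<\ell<L(s_{k+1})$ implies
$s_k\leq v_\ell<s_{k+1}$. It remains to let $n\to\infty$ and to use dominated convergence.
\CQFD

\noindent The next two lemmas use the notation of the proof of Theorem~\ref{theomain}, with
$0<h<a\leq1/2$.

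\begin{lemm}
\label{lemhalf}
One has $\displaystyle J_1+F_1+b\,\eta(x)\leq\gamma\int_0^{1/2}w+\frac{h(1-h)}2+\frac D2$.
\end{lemm}
\noindent{\bf Proof:} There are four steps.\\
1. Let $H(z)=z\eta(z)$. Explicitly, $H(z)=0$ for $z\leq h$, $H(z)=(z-h)^2/(2z)$ on $[h,a]$, and
$H(z)=\gamma z-(1-t)h$ for $z\geq a$. This function is continuously differentiable,
$0\leq H'\leq\gamma$, and
\begin{gather}
G(z):=H(z)+zH'(z)=(z-h)^+-t^2(z-a)^+,\label{eqG}\\
0\leq zH'(z)-H(z)\leq h(z-h)/z\quad\mbox{for }z\geq h.\label{eqH}
\end{gather}
Extend $\phi$ by $0$ on the negative axis, and define
$$
E(v,\ell)=\ell\,\psi(v)\,H\!\left(\frac{\phi(v)}{\ell}\right)
+\int_{v-h}^v\left(\frac{\phi(u)}{\ell}-h\right)^+du .
$$
Put $z=\phi(v)/\ell$ and $z_0=\phi^+(v-h)/\ell$. Using $\phi'\psi=w+\phi\psi'$, we find
\begin{align}
\partial_1E&=\ell\psi'(v)G(z)+w(v)H'(z)+(z-h)^+-(z_0-h)^+,\label{eqd1}\\
\ell\,\partial_2E&=-\ell\psi(v)\big(zH'(z)-H(z)\big)
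-\int_{v-h}^v\frac{\phi(u)}{\ell}\ind_{\{\phi(u)>\ell h\}}\,du.\label{eqd2}
\end{align}
Formula~(\ref{eqd1}) holds whenever $\phi$ and $\psi$ are differentiable at $v$.
Formula~(\ref{eqd2}) holds whenever $\{\phi=\ell h\}$ is negligible, that is for all but countably
many $\ell$. The assumptions of Lemma~\ref{lemchain} are thus fulfilled with $s=1/2$.\\
2. We show that~(\ref{eqd2}) is non-positive at $v=v_\ell$, for $\varepsilon<\ell<L(\hf)$.
This is clear if $z\leq h$ or $\psi(v)\geq0$. Suppose $z>h$ and $\psi(v)<0$. Since
$L(v)\leq\ell<L(u)$ for all $u>v$, every right neighbourhood of $v$ contains a set of positive
measure on which $\phi'>\ell$. At almost every such point $u$ close enough to $v$, we have
$\phi(u)>0>\psi(u)$ and, by (b) and~(\ref{eqslope}),
$$
0\leq w(u)\leq\ell\psi(u)+\phi(u)/\ell .
$$
Letting $u\to v$ gives $-\ell\psi(v)\leq z$. By~(\ref{eqH}), the first term in~(\ref{eqd2}) is then
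at most $h(z-h)$. On the other hand, $L(v)\leq\ell$ implies
$$
\phi(v-r)/\ell\geq z-r>\max(h,z-h)\quad\mbox{for } 0\leq r<\min(h,z-h).
$$
The integral in~(\ref{eqd2}) is therefore at least $h(z-h)$, and the claim is proved.\\
3. We now bound~(\ref{eqd1}) at $\ell=L(v)$. In this case, $z\leq v$, $z_0\leq(v-h)^+$ and
$z_0\geq(z-h)^+\geq G(z)$. Since $-\ell\psi'(v)\leq1$ by~(\ref{eqslope}),
$$
-\phi^+(v-h)\psi'(v)+\ell\psi'(v)G(z)=-\ell\psi'(v)\big(z_0-G(z)\big)\leq z_0-G(z).
$$
Taking~(\ref{eqG}) into account, it follows that, for almost every $v$,
\begin{align*}
&-\phi^+(v-h)\psi'(v)+\partial_1E(v,L(v))\ \leq\ \min(z_0,h)+t^2(z-a)^++w(v)H'(z)\\
&\qquad\leq\ \min(v-h,h)\ind_{\{\phi(v-h)>0\}}
+\big[t^2(v-a)^++\gamma w(v)\big]\ind_{\{\phi(v)>0\}} .
\end{align*}
4. Integrate this inequality over $[0,\hf]$. As $E(0,\varepsilon)=0$, Lemma~\ref{lemchain} and Step~2 show that
the integral of $\partial_1E(v,L(v))$ is at least
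$$
E(\hf,L(\hf))=b\,\eta\!\left(\frac{\phi(\hf)}{L_+(\hf)}\right)
+\int_{1/2-h}^{1/2}\left(\frac{\phi(u)}{L_+(\hf)}-h\right)^+du .
$$
Do the same with $(-\phi,-\psi)$, for which $L_-$ plays the role of $L_+$, and add the two results.
The sets $\{\phi>0\}$ and $\{\phi<0\}$ being disjoint, we obtain
$$
J_1+b\,\eta(x)+\int_{1/2-h}^{1/2}(\bar\phi-h)^+\leq
\int_0^{1/2-h}\min(u,h)\,du+\frac D2+\gamma\int_0^{1/2}w .
$$
Finally, for $u=\hf-r$ with $0\leq r\leq h$, the inequalities $\bar\phi(u)\leq u$ and $h-r\leq\min(u,h)$ give
$$
\max(\bar\phi(u),h-r)\leq(\bar\phi(u)-h)^++\min(u,h).
$$
Since $\int_0^{1/2}\min(u,h)\,du=h(1-h)/2$, the lemma is proved.
\CQFD

\begin{lemm}
\label{lemcross}
One has $J_3\leq D-h^2/2+F_1+F_2+b(\eta(x)+\eta(y))$.
\end{lemm}
\noindent{\bf Proof:} By reflection and change of sign, assume $x\leq y$ and $\psi(\hf)\geq0$.
Let $f=R_+(\hf)\phi$ and $g=\psi/R_+(\hf)$. Then $g(\hf)=y$, $b=f(\hf)y$ and $g'\geq-1$ on $[\hf,1]$.
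By~(\ref{eqLR}), $f'\leq1$ and $f\leq\bar\phi$ on $[0,\hf]$. We claim that, for almost every
$r\in[0,h]$ and $u=\hf-r$,
\begin{equation}
\label{eqclaim}
\phi'(u)\psi(u+h)\leq\bar\psi(u+h)-(1-f'(u))(y-h+r)^+ .
\end{equation}
Note that $g(u+h)\geq y-h+r$. If $\psi(u+h)\geq0$, the left-hand side is equal to
$\bar\psi(u+h)-(1-f'(u))g(u+h)$ and~(\ref{eqclaim}) follows. If $\psi(u+h)<0$, then
$(y-h+r)^+=0$ and the left-hand side is at most $L_-(\hf)\psi^-(u+h)\leq\bar\psi(u+h)$,
by~(\ref{eqLR}). This proves the claim.

Integrate~(\ref{eqclaim}) over $r\in[0,h]$. An integration by parts of the term containing $f'$ produces
the boundary term $-f(\hf-h)y$, which cancels the first term of $J_3$. We are left with
$$
J_3\leq F_2+f(\hf)(y-h)^++\int_{(h-y)^+}^hf(\hf-r)\,dr-\frac{y^2-[(y-h)^+]^2}{2}.
$$
Two cases are distinguished.\\
-- If $y\leq h$, the integral is at most $F_1-\int_0^{h-y}(h-r)\,dr=F_1-(h^2-y^2)/2$. Hence
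$J_3\leq F_1+F_2-h^2/2$. This suffices, since $\eta(x)=\eta(y)=0$ and $D\geq0$.\\
-- If $y>h$, the integral is at most $F_1$, and
$$
J_3\leq F_1+F_2-h^2/2+(f(\hf)-h)(y-h).
$$
It remains to prove $Q(f(\hf))\leq D$, where
$$
Q(z)=(z-h)(y-h)-zy\,(\eta(x)+\eta(y)).
$$
Both $\eta(x)$ and $\eta(y)$ lie between $0$ and $(1-h/y)/2$, so that $Q$ is non-decreasing and
$Q(f(\hf))\leq Q(x)$. If $x\leq h$, then $Q(x)\leq0$. Otherwise, let $A=1-h/x$, $B=1-h/y$,
$A_1=(t-h/x)^+$ and $B_1=(t-h/y)^+$. As $|A_1-B_1|\leq|A-B|$,
$$
\frac{Q(x)}{xy}=A_1B_1+\frac{(A_1-B_1)^2-(A-B)^2}{2}\leq A_1B_1 .
$$
Recalling that $x\leq y\leq1/2$, we conclude that $Q(x)\leq(tx-h)^+(ty-h)^+\leq D$.
\CQFD

\noindent The last lemma adapts to $\F$ a part of Theorem~2 in~\cite{AG09}.

\begin{lemm}
\label{lemsign}
If $C\neq\Pi$ is PQD, it admits generators $\phi\geq0$ and $\psi\geq0$ such that
\begin{itemize}
\item[(i)] $\phi(u)/u$ is non-increasing on $(0,1]$ if $C$ is LTD,
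\item[(ii)] $\psi(v)/(1-v)$ is non-decreasing on $[0,1)$ if $C$ is RTI.
\end{itemize}
\end{lemm}
\noindent{\bf Proof:} Let $u_*=\inf\{u:\phi(u)\neq0\}$ and $v^*=\sup\{v:\psi(v)\neq0\}$. Since
$C\neq\Pi$, one has $u_*<v^*$. The condition $\phi(u)\psi(v)\geq0$ for $u\leq v$ shows that $\phi$ on
$[0,v^*]$ and $\psi$ on $[u_*,1]$ have one and the same sign, which can be chosen positive.
Replacing $\phi$ by $\phi(v^*)$ on $[v^*,1]$ and $\psi$ by $\psi(u_*)$ on $[0,u_*]$ does not modify $C$,
and makes both functions non-negative.

For $u\leq v$, $C(u,v)/u=v+\psi(v)\phi(u)/u$. If $C$ is LTD, $\phi(u)/u$ is thus non-increasing on
$(0,v]$ whenever $\psi(v)>0$, hence on $(0,v^*]$. It is also non-increasing on $[v^*,1]$, where $\phi$
is a non-negative constant. This proves (i), and (ii) follows by reflection.
\CQFD

\end{document}
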